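# A Short Proof of Sample Moment Matching for Perturbed Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maity and Sengupta perturb a random sample by a polynomial before applying a kernel density estimate. Their main theorem states that, for a density with finite moments and bandwidths $h_n\to0$, $T$ steps of their algorithm reproduce the first $k$ sample moments with error $o(h_n^T)$ almost surely. The theorem is proved here from one deterministic inequality, obtained by a short majorant argument. The proof needs only $k(k-1)$ moments of the density and $k$ moments of the kernel, and it gives the sharper bound $(Ch_n)^{T+1}$ with $C$ independent of $T$. It follows that indefinite iteration matches the moments exactly when the bandwidth is small enough. For fixed $T$, the pointwise mean squared error rate $n^{-4/5}$ is also proved, for twice continuously differentiable densities with all moments finite and centred Lipschitz kernels of finite variance, under a tail condition.

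KEY WORDS: Kernel density estimate, Sample moment matching, Method of majorants, Pointwise mean squared error

## 1 Introduction

Let $X^n=(X_1,\ldots,X_n)$ be a random sample from a density $f$. The kernel density estimate (KDE) with bandwidth $h>0$ and kernel $K$, a probability density, is

$$\hat f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(u)=h^{-1}K(u/h).\tag{1}$$

Given the data, this is the density of $X+h\epsilon$, where $X$ is drawn uniformly from the sample and $\epsilon$ is an independent variable with density $K$. The noise $h\epsilon$ moves the moments away from those of the sample. To compensate, Maity and Sengupta (hereafter MS) use the conditional density $\tilde f_n$ of

$$Y=\Phi(X,h)+h\epsilon,\qquad \Phi(x,h)=x+\sum_{r=1}^Th^r\phi_r(x),\tag{2}$$

where the $\phi_r$ are polynomials of degree at most $k-1$ computed from the data. Their Theorem 1 says that if all moments of $f$ are finite and $h_n\to0$, then the first $k$ conditional moments of $Y$ differ from the sample moments by $o(h_n^T)$ almost surely.

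Several other corrections are known. Jones (1991) restores the variance by rescaling the data, and (2) extends one of his proposals to higher moments. Efron and Tibshirani (1996) tilt the estimate exponentially, while Hall and Presnell (1999) reweight the observations. Moving the observations is known as data sharpening; see Choi and Hall (1999) and Braun and Hall (2001).

The only earlier proof of the theorem that we know is that of MS. It first removes the noise from the moment equations and derives a recursion for the derivatives of the powers of $\Phi$. An induction then shows that the resulting coefficients are smooth functions of finitely many sample averages. Finally, the remainder is estimated and carried back through a matrix depending on $h$.

We work directly with the error in the moments of $Y$. The algorithm then becomes the truncated iteration of one polynomial map, and the error is, up to a fixed matrix, the part discarded by the truncation. A single norm inequality bounds both the part kept and the part discarded. No derivatives are needed, and we do not have to study how the $\phi_r$ depend on the data. Because the inequality is uniform in $T$, it also settles the question of exact matching as $T\to\infty$, which MS leave open even for compactly supported densities.

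The tool is classical. It is Cauchy's method of majorants (see Krantz and Parks, 2002), written with the weighted coefficient norms used by Grauert and Remmert (1971). The fixed-point form of an implicit equation and its solution term by term can be found, for one unknown, in Sokal (2009, Section 1, Remark 2.4 and Proposition 3.1). The algorithm itself, and the use of the moment matrix and the strong law, are due to MS. No result from these works is assumed below.

Section 2 describes the algorithm and states the inequality. Section 3 gives its statistical consequences. All proofs are in the Appendix, where A.1 and A.2 establish the main theorem.

## 2 Method

Fix $k\ge1$, assume $E|\epsilon|^k<\infty$, and write $\mathcal E^n$ for conditional expectation given $X^n$. In this section the data are fixed and contain at least $k$ distinct values. For a sample from a density this holds almost surely for all $n\ge k$. We use $|\cdot|$ for the $\ell^1$ norm of a vector and for the corresponding operator norm of a matrix.

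For $a=(a_0,\ldots,a_{k-1})'$ let $p_a(x)=\sum_la_lx^l$. The moment errors produced by the shift $p_a$ are

$$\Delta_j(a,h)=\mathcal E^n\big(X+p_a(X)+h\epsilon\big)^j-\mathcal E^nX^j,\qquad 1\le j\le k.\tag{3}$$

The vector $\Delta=(\Delta_1,\ldots,\Delta_k)'$ is a polynomial in $(a,h)$. Write $\phi_r=p_{v_r}$ with $v_r\in\mathbb R^k$, and put $a^{(T)}(h)=\sum_{r=1}^Tv_rh^r$. The moment errors of (2) are then $\Delta(a^{(T)}(h),h)$.

The algorithm of MS treats $h$ as an indeterminate. Let $c_0=1,c_1(h),\ldots,c_k(h)$ be the polynomials solving the triangular system

$$\sum_{i=0}^j\binom ji E(\epsilon^{j-i})\,h^{j-i}c_i(h)=\mathcal E^nX^j,\qquad 1\le j\le k.$$

The algorithm chooses $\phi_1,\ldots,\phi_T$ so that $\mathcal E^n\Phi^j$ and $c_j(h)$ agree through degree $T$ for every $j$. By the binomial theorem,

$$\Delta_j(a^{(T)}(h),h)=\sum_{i=1}^j\binom ji E(\epsilon^{j-i})\,h^{j-i}\big(\mathcal E^n\Phi^i-c_i(h)\big).$$

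This system is triangular with unit diagonal, so the defining condition of the algorithm is equivalent to

$$\Delta(a^{(T)}(h),h)\ \text{ is divisible by }\ h^{T+1}.\tag{4}$$

The part of $\Delta(a,0)$ that is linear in $a$ is $J_na$, where

$$(J_na)_j=j\,\mathcal E^n\big[X^{j-1}p_a(X)\big].$$

The matrix $J_n$ is invertible. Indeed, $J_na=0$ gives $\mathcal E^np_a(X)^2=0$, so $p_a$ has $k$ distinct roots and $a=0$. Define

$$Q_n(a,h)=a-J_n^{-1}\Delta(a,h).\tag{5}$$

Since $\Delta(0,0)=0$ and the linear part has been cancelled, $Q_n$ has the following property.

> **(P)** Every monomial of $Q_n$ contains the factor $h$ or has degree at least two in $a$.

Let $M_n$ be the larger of $|J_n|$ and the sum of the absolute values of all coefficients in all components of $Q_n$. We have $M_n\ge1$ because the first entry of $J_n$ is 1. Finally, let $[u]_T$ denote the part of degree at most $T$ of a polynomial $u(h)$.

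**Lemma 1.** *For every $T\ge1$, condition (4) has a unique solution $a^{(T)}(h)=\sum_{r=1}^Tv_rh^r$. The $v_r$ do not depend on $T$, and*

$$a^{(0)}=0,\qquad a^{(T)}=\big[Q_n(a^{(T-1)},h)\big]_T.\tag{6}$$

*Moreover, for $0\le h\le M_n^{-2}$,*

$$\sum_{r=1}^T|v_r|h^r\le M_n^{-1}\qquad\text{and}\qquad\big|\Delta(a^{(T)}(h),h)\big|\le(M_n^2h)^{T+1}.\tag{7}$$

## 3 Results

We first treat the moments of the perturbed estimate, and then its pointwise error.

### 3.1 Moment Matching Bias

The data enter the bounds in (7) only through the number $M_n$. The strong law controls this number, which gives the main theorem.

**Theorem 1.** *Let $X_1,X_2,\ldots$ be independent with density $f$. Suppose that $E|X_1|^{k(k-1)}<\infty$ and $E|\epsilon|^k<\infty$. Let $Y$ be given by (2) and (4), with bandwidths $h_n\to0$. There is a constant $C$, depending only on $k$, $f$ and $K$, such that almost surely, for all sufficiently large $n$ and simultaneously for all $T\ge1$,*

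$$\sum_{j=1}^k\Big|E(Y^j\mid X^n)-\frac1n\sum_{i=1}^nX_i^j\Big|\le(Ch_n)^{T+1}.$$

*In particular, for each fixed $T$, every one of these errors is $o(h_n^T)$ almost surely.*

The last sentence contains Theorem 1 of MS. The kernel need not be symmetric or smooth, and $h_n$ may tend to zero at any rate. Letting $T\to\infty$ in (7) gives exact matching.

**Corollary 1.** *Suppose that $E|\epsilon|^k<\infty$, that the data contain at least $k$ distinct values, and that $0<h<M_n^{-2}$. Then $\Phi_\infty(x,h)=x+\sum_{r\ge1}h^r\phi_r(x)$ converges to a polynomial in $x$, and*

$$\mathcal E^n\big(\Phi_\infty(X,h)+h\epsilon\big)^j=\frac1n\sum_{i=1}^nX_i^j,\qquad1\le j\le k.$$

*Under the assumptions of Theorem 1, this holds with $h=h_n$ for all sufficiently large $n$, almost surely.*

### 3.2 Pointwise Mean Squared Error

The second theorem of MS concerns the rate of convergence of $\tilde f_n(x)=n^{-1}\sum_iK_h(x-\Phi(X_i,h))$. They give a heuristic argument for symmetric kernels with a bounded continuous derivative. We prove the following version, whose first step follows their idea of replacing sample moments by population moments.

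**Theorem 2.** *Fix $k$, $T$ and $x$. Let $f$ be twice continuously differentiable with all moments finite. Let $K$ be Lipschitz, with $E\epsilon=0$ and $E|\epsilon|^{\max(k,2)}<\infty$. Assume that at least one of the functions $f(u)$ and $|u|^3K(u)$ is bounded. If $h_n\sim C_0n^{-1/5}$ with $C_0>0$, then*

$$E\big(\tilde f_n(x)-f(x)\big)^2=O(n^{-4/5}).$$

The boundedness assumption is not stated by MS. It holds automatically for the Gaussian and Epanechnikov kernels. The remark after A.4 shows that it cannot simply be omitted, even for the ordinary KDE.

### 3.3 Conclusions and Other Issues

The case $k=2$ shows that exact matching requires some restriction on the bandwidth. Let $\epsilon$ have mean zero and variance $\sigma^2$, and let $s^2=\mathcal E^n(X-\bar X)^2$. The correction of Jones (1991),

$$\Phi(x,h)=\bar X+(1-h^2\sigma^2/s^2)^{1/2}(x-\bar X),$$

matches both moments when $h\sigma\le s$. Its Taylor polynomials in $h$ satisfy (4), so by uniqueness they are the output of the algorithm. When $h\sigma>s$, no choice of $\Phi$ can succeed, since $\operatorname{Var}(Y\mid X^n)\ge h^2\sigma^2$.

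The threshold $M_n^{-2}$ is sufficient but is not claimed to be sharp. Also, Theorem 2 concerns fixed $T$ and makes no assertion about the limiting estimate of Corollary 1.

## References

Braun, W. J. and Hall, P. (2001). Data sharpening for nonparametric inference subject to constraints. *J. Comput. Graph. Statist.* **10**, 786–806.

Choi, E. and Hall, P. (1999). Data sharpening as a prelude to density estimation. *Biometrika* **86**, 941–947.

Efron, B. and Tibshirani, R. (1996). Using specially designed exponential families for density estimation. *Ann. Statist.* **24**, 2431–2461.

Grauert, H. and Remmert, R. (1971). *Analytische Stellenalgebren.* Springer, Berlin.

Hall, P. and Presnell, B. (1999). Density estimation under constraints. *J. Comput. Graph. Statist.* **8**, 259–277.

Jones, M. C. (1991). On correcting for variance inflation in kernel density estimation. *Comput. Statist. Data Anal.* **11**, 3–15.

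Krantz, S. G. and Parks, H. R. (2002). *The Implicit Function Theorem: History, Theory, and Applications.* Birkhäuser, Boston.

Maity, A. and Sengupta, D. *A perturbation technique for sample moment matching in kernel density estimation.*

Sokal, A. D. (2009). A ridiculously simple and explicit implicit function theorem. arXiv:0902.0069.

## 4 Appendix

### A.1. Proof of Lemma 1

Drop the subscript $n$. By (5), condition (4) says that

$$a^{(T)}=\big[Q(a^{(T)},h)\big]_T.\tag{8}$$

By (P), the polynomial $Q(a^{(T)},h)$ has no constant term, and its coefficient of $h^r$ involves only $v_1,\ldots,v_{r-1}$. Thus (8) defines $v_1,v_2,\ldots$ one after another. This proves existence, uniqueness, independence of $T$, and (6).

For a polynomial $u(h)=\sum_ru_rh^r$ with scalar or vector coefficients, put

$$\|u\|=\sum_r|u_r|M^{-2r}.$$

Deleting terms does not increase this norm. For scalar polynomials $\|uw\|\le\|u\|\,\|w\|$, and $\|h\|=M^{-2}$. Hence, if $\|a\|\le M^{-1}\le1$, property (P) shows that every monomial of $Q$, taken without its coefficient and evaluated at $(a(h),h)$, has norm at most $M^{-2}$. The absolute values of the coefficients sum to at most $M$, so

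$$\|a\|\le M^{-1}\quad\Longrightarrow\quad\|Q(a,h)\|\le M^{-1}.\tag{9}$$

By induction from (6) and (9), both $a^{(T)}$ and $Q(a^{(T)},h)$ have norm at most $M^{-1}$ for every $T$. This gives the first inequality in (7).

By (5) and (8), the polynomial $-J^{-1}\Delta(a^{(T)},h)=Q(a^{(T)},h)-a^{(T)}$ is the part of $Q(a^{(T)},h)$ of degree greater than $T$. Write it as $\sum_{r>T}u_rh^r$. For $0\le h\le M^{-2}$,

$$\big|\Delta(a^{(T)}(h),h)\big|\le|J|\sum_{r>T}|u_r|h^r\le M\,(M^2h)^{T+1}\,\|Q(a^{(T)},h)\|\le(M^2h)^{T+1}.\qquad\blacksquare$$

### A.2. Proof of Theorem 1

By (3), the coefficients of $\Delta$, which include the entries of $J_n$, are fixed linear combinations of sample moments of order at most $k(k-1)$. By the strong law they converge almost surely to their population values. The limit $J_\infty$ of $J_n$ is invertible, because $J_\infty a=0$ gives $\int p_a^2f=0$ and hence $a=0$.

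Therefore the coefficients of $Q_n$ converge too, and $M_n$ tends almost surely to a finite constant $M_\infty$. Put $C=M_\infty^2+1$. Almost surely, for all large $n$ we have $M_n^2h_n\le Ch_n<1$, and (7) gives the result for every $T$. $\blacksquare$

### A.3. Proof of Corollary 1

The first inequality in (7) shows that $a^{(T)}(h)$ converges as $T\to\infty$. The second, with the continuity of $\Delta$, shows that $\Delta$ vanishes at the limit. The last assertion follows from the bound $M_n^2h_n<1$ in A.2. $\blacksquare$

### A.4. Proof of Theorem 2

Write $h=h_n$, take $n$ large, and let $C$ denote constants independent of $n$. The kernel is bounded, since it is Lipschitz and integrable.

*Reduction to a nonrandom perturbation.* Let $m_n$ be the vector of the first $k^2$ sample moments, and let $m=Em_n$. By (5) and (6), $v_1,\ldots,v_T$ are rational functions of $m_n$ whose denominators are powers of $\det J_n$. They are therefore Lipschitz on a small closed ball $B$ centred at $m$. Also $v_1=0$, because the coefficient of $h$ in $\Delta(0,h)$ is a multiple of $E\epsilon$.

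Let $q$ be the polynomial $\sum_{r=2}^Th^r\phi_r$ computed with $m$ in place of $m_n$. Its coefficients are nonrandom and $O(h^2)$. Put

$$f_n^\circ(x)=\frac1n\sum_{i=1}^nK_h\big(x-X_i-q(X_i)\big).$$

If $m_n\in B$, the two perturbations of a point $y$ differ by at most $Ch^2|m_n-m|(1+y^{2k-2})$. The Lipschitz constant of $K_h$ is $O(h^{-2})$, and $\mathcal E^nX^{2k-2}$ is bounded on this event, so

$$|\tilde f_n(x)-f_n^\circ(x)|\le C|m_n-m|.$$

If $m_n\notin B$, the same difference is at most $C/h$, and hence at most $Ch^{-1}|m_n-m|^2$. Since $E|m_n-m|^2=O(n^{-1})$ and $E|m_n-m|^4=O(n^{-2})$,

$$E\big(\tilde f_n(x)-f_n^\circ(x)\big)^2=O(n^{-1}+h^{-2}n^{-2})=O(n^{-1}).\tag{10}$$

*Bias.* Let $I=[-h^{-1/k},h^{-1/k}]$. Markov's inequality gives $\Pr(X_1\notin I)\le h^3E|X_1|^{3k}$. Both $q$ and $q'$ are uniformly $O(h)$ on $I$, so $y\mapsto y+q(y)$ is increasing there and has an inverse $\psi$ with $0<\psi'\le2$. Let $g=(f\circ\psi)\psi'$ on the image of $I$, and $g=0$ elsewhere. Then $\int g\le1$, and a change of variables gives

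$$Ef_n^\circ(x)=\int K(u)\,g(x-hu)\,du+O(h^2).\tag{11}$$

For small $h$, the function $\psi$ is defined on $[x-1,x+1]$ and maps it into $[x-2,x+2]$, where $q$ and $q'$ are $O(h^2)$. Thus $\psi(z)=z+O(h^2)$ and $\psi'(z)=1+O(h^2)$ for $|z-x|\le1$. By Taylor's theorem, uniformly for $|u|\le1/h$,

$$g(x-hu)=f(x)-huf'(x)+O\big(h^2(1+u^2)\big).$$

We have $E\epsilon=0$ and $\int_{|u|>1/h}(1+h|u|)K(u)\,du\le2h^2E\epsilon^2$. The range $|u|\le1/h$ therefore contributes $f(x)+O(h^2)$ to the integral in (11).

The range $|u|>1/h$ contributes at most $2h^2E\epsilon^2\sup f$, and also at most $h^{-1}\sup_{|u|>1/h}K(u)$. By assumption, one of these bounds is $O(h^2)$. Hence $Ef_n^\circ(x)=f(x)+O(h^2)$.

*Variance.* The summands of $f_n^\circ(x)$ are independent, identically distributed and lie in $[0,C/h]$. Hence

$$\operatorname{Var}f_n^\circ(x)\le C(nh)^{-1}Ef_n^\circ(x)=O\big((nh)^{-1}\big).$$

Together with (10), this gives $E(\tilde f_n(x)-f(x))^2=O(n^{-1}+h^4+(nh)^{-1})=O(n^{-4/5})$. $\blacksquare$

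**Remark.** The boundedness assumption in Theorem 2 cannot be dropped. Take $k=1$ and $K$ symmetric, so that $\tilde f_n$ is the ordinary estimate (1). Choose a subsequence $t_i\le4^{-i}$ of the bandwidths $n^{-1/5}$, and put $u_i=i/t_i$. Let $b\ge0$ be smooth, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. With a normalizing constant $c$, the kernel

$$K(u)=c\sum_{i\ge1}u_i^{-2}\,b\big(u_i^2(|u|-u_i)\big)$$

has finite variance and a bounded continuous derivative. Let $f$ be a smooth density placing mass $2^{-i}$ within distance $t_iu_i^{-2}/2$ of each integer $i\ge1$. All its moments are finite and $f(0)=0$. At bandwidth $t_i$, however,

$$E\hat f_n(0)\ge c\,2^{-i}u_i^{-2}t_i^{-1}\ge c\,2^ii^{-2}\,t_i^2,$$

so the squared bias is not $O(n^{-4/5})$.
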